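\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\mcc}{\mathcal{C}}
\newcommand{\mcv}{\mathcal{V}}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\mcg}{\mathcal{G}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\src}{\mathsf{s}}
\newcommand{\dst}{\mathsf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{The Capacity Cost of Finite Buffers in Noisy Networks with Link Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work investigates how much capacity a network loses when its relays have finite memory. We consider one source and one destination in a fixed network of independent discrete memoryless channels, each with perfect output feedback. Relay $v$ may perform any operation, but it can retain only $b_vB$ bits between channel uses. We show that, as $B\to\infty$, the capacity is $C-\kappa/B+o(1/B)$. Here $C$ is the min-cut capacity, and $\kappa$ is the growth rate of a Brownian optimization problem over the minimum cuts. The constant depends on the channels only through their capacities and dispersions. It is positive exactly when two minimum cuts differ in a link of positive dispersion. The converse uses a cut that moves in time and applies to every coding scheme. The matching code uses a finite-memory form of posterior matching that turns each link into a variable-rate bit pipe. For a line of $h\geq2$ identical channels of dispersion $V$ with $B$-bit relays, $\kappa=\kappa_hV$, where $\kappa_2=1$ and $1\leq\kappa_h<5.1$. The number $\kappa_h$ is the same for every channel, and it is the constant that governs the finite-buffer erasure queue of Vellambi, Torabkhani and Fekri.
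\end{abstract}

\section{Introduction}
A noisy link delivers information at a fluctuating pace, and a relay uses its buffer to absorb the mismatch between its links. If buffers are unlimited, the fluctuations average out and the capacity of the network is its min-cut. If buffers are finite, a relay sometimes has nothing to send and sometimes has no room for what it receives. This work asks how much rate the best possible coding scheme loses for this reason.

For packet erasure links, the question has a queueing answer. Lun et al.~\cite{Lun} analyzed random linear coding with finite memory. Vellambi, Torabkhani and Fekri~\cite{VTF} identified the throughput capacity of a finite-buffer line network with the throughput of a tandem queue with blocking, and showed that coding over large fields approaches it without acknowledgements. For general packet networks, Haeupler, Kim and M\'edard~\cite{HKM} showed that such coding attains the min-cut of a time-expanded graph. These results rely on the fact that a packet either arrives intact or is known to be lost. Over a binary symmetric channel there are no packets to count. A relay may store raw outputs, soft decisions or hashes, and it is not clear that the best scheme resembles a queue.

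Much less is known for general channels. Niesen, Fragouli and Tuninetti~\cite{NFT} bounded the rates of relays that process blocks of a fixed length, and Yang et al.~\cite{Yang} did so for batched codes. The latter authors describe the capacity of line networks under buffer constraints as open, and note that the min-cut remains the best upper bound for general codes. In the other direction, decoding and re-encoding blocks of $\Theta(B)$ symbols comes within $O(\sqrt{(\log B)/B})$ of the min-cut of a fixed network. Thus, these results do not determine even the order of the loss.

The contributions of this paper are as follows. For every fixed network of discrete memoryless channels with perfect output feedback and a single flow, we prove that the loss is $\kappa/B+o(1/B)$ and identify $\kappa$ (Theorem~\ref{thm-main}). To this order, the network behaves as a queueing system in which each link serves, in each epoch, an amount equal to its information density. The proof has two components. The first is a non-asymptotic cut-set bound in which the cut may move after the noise is revealed, and pays for each buffer that it crosses toward the source (Theorem~\ref{thm-cut}). The second is a streaming feedback code that keeps pace with the information density using a small working memory (Theorem~\ref{thm-pipe}). Block codes that fit in the buffers cannot replace it, since wasting one bit per block would already alter the $1/B$ term. Finally, we show that the Markov chain of~\cite{VTF} gives the $1/B$ term for a line of identical links of any type (Theorem~\ref{thm-line}).

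Several ideas are borrowed from earlier work. The change of measure in the converse is that of the meta-converse~\cite{PPV}. The link code builds on posterior matching~\cite{Horstein,SF}, with the random rotations of Li and El Gamal~\cite{LEG}, whose implementation uses memory linear in the blocklength. Streaming versions of posterior matching appear in~\cite{LKJ,GK}, and Sahai~\cite{Sahai} used queues to analyze feedback codes under delay constraints. The analysis of random relay mappings follows~\cite{ACLY,ADT}. Path formulas for queues with blocking and Brownian models of finite buffers are classical~\cite{Martin,Harrison}. A Brownian path problem like the one obtained here for lines also arises in the parabolic Anderson model~\cite{CMS}.

The rest of the paper is arranged as follows. Section~\ref{sec-model} defines the model. Section~\ref{sec-cap} presents the capacity formula and its two components. Section~\ref{sec-line} treats line networks and buffer allocation, and Section~\ref{sec-conc} concludes. The longer proofs are in the appendices.

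\section{Network Model and Problem Statement}\label{sec-model}
A network is a finite directed graph $(\mcv,\mce)$ with a source $\src$, a destination $\dst$, and a path from $\src$ to $\dst$. Cycles and parallel links are allowed. The other nodes are relays, and we assume that there is at least one. Each link $e$ is a discrete memoryless channel (DMC) $W_e$ with finite alphabets and capacity $C_e>0$. The noises on different links are independent.

Time is divided into epochs, and every link is used once per epoch. Its input and output in epoch $t$ are $X_{e,t}$ and $Y_{e,t}$. We fix positive numbers $\bfb=(b_v)$, one for each relay. Relay $v$ has a state that takes at most $2^{b_vB}$ values and starts from a fixed value. In each epoch, a node first chooses the inputs of its outgoing links as a function of its state. It then observes the outputs of its incoming links and, by feedback, those of its outgoing links, and it updates its state. These functions are arbitrary and may depend on $t$. Thus, the constraint covers everything that a relay remembers, but it does not limit computation or the description of the code. The source and the destination have unlimited memory.

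The source holds a uniform message $M$, and after $n$ epochs the destination forms an estimate $\hat M$. We let $\mcc(B)$ denote the supremum of the rates, in bits per epoch, that are achievable with vanishing error probability as $n\to\infty$. Our aim is to determine $\mcc(B)$ for large $B$.

We use the following notation. A \emph{cut} is a set $S\subset\mcv$ that contains $\src$ but not $\dst$, and $\partial S$ is the set of links from $S$ to its complement. The min-cut capacity is $C=\min_S\sum_{e\in\partial S}C_e$, and $\mcl$ is the family of cuts that attain it. For a set $A$ of relays, $b(A)=\sum_{v\in A}b_v$, and $b_\Sigma$ is the sum over all relays. Logarithms are to base two. Implied constants may depend on the network and on $\bfb$.

Let $Q_e^*$ be the unique capacity-achieving output distribution of $W_e$. The \emph{information density} is $\imath_e(x,y)=\log\big(W_e(y|x)/Q_e^*(y)\big)$. Its mean under $W_e(\cdot|x)$ is at most $C_e$, with equality for every letter used by a capacity-achieving input~\cite[Sec.~4.5]{Gallager}. Let $V_e(x)$ be its variance under $W_e(\cdot|x)$. The \emph{dispersion}~\cite{PPV} of the link is
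\begin{equation}
V_e=\min\Big\{\sum_xP(x)V_e(x):\ P\text{ achieves the capacity of }W_e\Big\}.\label{eq-V}
\end{equation}

\section{Capacity of Finite-Buffer Networks}\label{sec-cap}
In this section, we first define the constant $\kappa$ and state the capacity formula. We then present the upper bound and the coding scheme on which it rests.

\subsection{Exact Asymptotics of Capacity}
Attach an independent standard Brownian motion $Z_e$ to each link. One may think of $\sqrt{V_e}Z_e(t)$ as the amount by which link $e$ has fallen behind its mean. A \emph{moving cut} on $[0,T]$ consists of times $0=t_0<\cdots<t_J=T$ and cuts $S_1,\ldots,S_J\in\mcl$, where $J$ is arbitrary. Define
\begin{equation}
\Phi_T(\bfb)=\sup\bigg\{\sum_{j=1}^J\sum_{e\in\partial S_j}\sqrt{V_e}\,\big(Z_e(t_j)-Z_e(t_{j-1})\big)-\sum_{j=1}^{J-1}b(S_j\setminus S_{j+1})\bigg\},\label{eq-Phi}
\end{equation}
with the supremum taken over all moving cuts. A moving cut collects the shortfall of the links that it occupies. It is charged whenever a relay passes to the side of the destination, because the relay takes its buffer contents along. We write $\Phi_{T,J}(\bfb)$ for the maximum restricted to the times $t_j=jT/J$, and omit $\bfb$ when it is clear.

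\begin{lem}\label{lem-kappa}
In every network, the following hold.
\begin{itemize}
\item[a.] $\Phi_T$ is integrable, and $\E\Phi_{T,J}\to\E\Phi_T$ as $J\to\infty$ along powers of two. Each tail of $\Phi_T-\E\Phi_T$ beyond $x>0$ has probability at most $\exp\big(-x^2/(2T\sum_eV_e)\big)$.
\item[b.] The limit
\begin{equation}
\kappa(\bfb)\triangleq\lim_{T\to\infty}\frac{\E\Phi_T(\bfb)}{T}\label{eq-kappa}
\end{equation}
exists in $[0,\infty)$, and $\E\Phi_T-b_\Sigma\leq\kappa T\leq\E\Phi_T$ for every $T>0$.
\item[c.] For $\lambda>0$, $\Phi_T(\lambda\bfb)$ has the law of $\lambda\Phi_{T/\lambda^2}(\bfb)$. Hence, $\kappa(\lambda\bfb)=\kappa(\bfb)/\lambda$.
\item[d.] For distinct $S,S'\in\mcl$,
\begin{equation}
\kappa\geq\frac{\sum_{e\in\partial S\triangle\partial S'}V_e}{2\,b(S\triangle S')},\label{eq-two}
\end{equation}
with equality if $\mcl=\{S,S'\}$. If no pair makes the right-hand side positive, then $\kappa=0$.
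\end{itemize}
\end{lem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app-kappa}.
\end{IEEEproof}

The following is the main result of this work.

\begin{thm}\label{thm-main}
For every fixed network of DMCs with output feedback as in Section~\ref{sec-model}, and every fixed $\bfb$,
\begin{equation}
\mcc(B)=C-\frac{\kappa(\bfb)}{B}+o\Big(\frac1B\Big),\qquad B\to\infty.\label{eq-main}
\end{equation}
The upper bound holds for arbitrary time-varying relays. The lower bound is attained by time-invariant relays whose clocks are counted in their memory.
\end{thm}
\begin{IEEEproof}
The upper bound is proved in Appendix~\ref{app-conv} and the lower bound in Appendix~\ref{app-ach}.
\end{IEEEproof}

When $\kappa>0$, the value of $B$ needed to come within $\delta$ of the min-cut is therefore $(\kappa+o(1))/\delta$. As an illustration, take two links of equal capacity $C$ joined by one relay with $B$ bits. By (\ref{eq-two}),
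\begin{equation}
\mcc(B)=C-\frac{V_1+V_2}{2B}+o\Big(\frac1B\Big).
\end{equation}
Dispersion is usually the price of a finite blocklength. Here the blocklength is unlimited, and the same quantity sets the price of a finite memory.

\subsection{A Moving Cut-Set Bound}
The usual cut-set bound keeps one cut for the whole transmission, so it does not involve the buffers. To involve them, define a \emph{test} $\gamma$ to be a sequence of cuts $S_1,\ldots,S_n$ together with an output distribution $Q_{e,t}$ for each $t$ and each $e\in\partial S_t$. Its \emph{weight} is the random variable
\begin{equation}
A_\gamma=\sum_{t=1}^n\sum_{e\in\partial S_t}\log\frac{W_e(Y_{e,t}|X_{e,t})}{Q_{e,t}(Y_{e,t})}+B\sum_{t=1}^{n-1}b(S_t\setminus S_{t+1}).\label{eq-weight}
\end{equation}

\begin{thm}\label{thm-cut}
For every code of length $n$ and every finite non-empty family $\Gamma$ of tests,
\begin{equation}
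I(M;\hat M)\leq\E\Big[\min_{\gamma\in\Gamma}A_\gamma\Big]+\log|\Gamma|.
\end{equation}
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app-cut}.
\end{IEEEproof}

The minimum is inside the expectation, so the cut may follow whichever links happen to be poor. This freedom costs $\log|\Gamma|$. The cuts that matter move about once in $B^2$ epochs, so the cost is only $O(B^{-2})$ per epoch. Since a code may ignore its feedback, the bound also applies to networks without feedback.

\subsection{Noisy Links as Variable-Rate Bit Pipes}
To meet the bound, each link must deliver as many data bits as its accumulated information density. It must also leave almost all of the memory free for queueing. The next result provides such a link code.

\begin{thm}\label{thm-pipe}
Let $W$ be a DMC with output feedback. Let $P$ be an input distribution whose support has at least two letters, no two of which have the same row of $W$. Put $Q=PW$ and
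\[
I(t)=\sum_{\tau=1}^t\log\frac{W(Y_\tau|X_\tau)}{Q(Y_\tau)}.
\]
There is a constant $K$ such that, for all integers $k\geq K$ and $n\geq2$, there are a delay $L\leq Kk$, a sender and a receiver with the following properties. Each uses at most $K(k+\log n)$ bits of memory. They share a random table with an independent entry for each epoch. The data offered to the sender in an epoch may depend arbitrarily on earlier epochs.
\begin{itemize}
\item[a.] Given everything that precedes epoch $t$, the pair $(X_t,Y_t)$ has law $P(x)W(y|x)$.
\item[b.] The sender reads $N(t)=\lceil\max_{0\leq\tau<t}I(\tau)\rceil$ data bits in the first $t$ epochs.
\item[c.] With probability at least $1-Kkn2^{-k}$, the following hold for all $t\leq n$: $|N(t)-I(t)|\leq k+K$, and at the end of epoch $t+L-1$ the receiver outputs exactly the bits read in epoch $t$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
The construction and its analysis are given in Appendix~\ref{app-pipe}.
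\end{IEEEproof}

The random table will later be fixed and absorbed into the code. Over these pipes, the network code has two layers. Almost all of the traffic follows a maximum flow on a fixed schedule and needs $o(B)$ memory. A thin second layer takes whatever the pipes deliver beyond that schedule, and so carries all of the fluctuations. In this layer, each relay hashes what it receives into a store of $b_vB-o(B)$ bits. As in the feedback-free scheme of~\cite{VTF}, mixing takes the place of blocking, and no node needs to know whether its neighbor is full.

\section{Line Networks}\label{sec-line}
Consider the line $v_0\to v_1\to\cdots\to v_h$ with $h\geq2$ identical links and $b_v=1$ at each relay. Its minimum cuts correspond to its links. A moving cut travels downstream for free and pays one unit for each step upstream. Let $\kappa_h$ denote the limit (\ref{eq-kappa}) for this line when every $V_e$ is set to one.

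For comparison, let $\mcc^{PF}_h(\ve,m)$ be the throughput of the exact Markov chain of~\cite{VTF}, with erasure probability $\ve\in(0,1)$ on every link and $m$ packet slots at every relay. In that chain, a node repeats a packet until the next node has stored it.

\begin{thm}\label{thm-line}
The following hold, with $h\geq2$ fixed in parts a and b.
\begin{itemize}
\item[a.] If each link is a DMC with output feedback, capacity $C$ and dispersion $V$, then $\mcc(B)=C-\kappa_hV/B+o(1/B)$. This remains true if any fixed set of upstream links is added to the network.
\item[b.] As $m\to\infty$, $\mcc^{PF}_h(\ve,m)=1-\ve-\kappa_h\,\ve(1-\ve)/m+o(1/m)$.
\item[c.] $1=\kappa_2\leq\kappa_3\leq\cdots$, and $2\leq\lim_{h\to\infty}\kappa_h<5.1$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app-line}.
\end{IEEEproof}

Part b is a heavy-traffic statement of a familiar kind. Its role is to connect part a with the erasure chain. For every DMC, every $\ve\in(0,1)$ and integer $B\to\infty$, the two parts give
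\begin{equation}
C-\mcc(B)=\frac{V}{\ve(1-\ve)}\Big(1-\ve-\mcc^{PF}_h(\ve,B)\Big)+o\Big(\frac1B\Big).
\end{equation}
Part a also shows that reporting buffer occupancies upstream cannot improve the $1/B$ term.

\subsection{Buffer Allocation}
By Theorem~\ref{thm-main}, an allocation $\bfb$ with a smaller value of $\kappa(\bfb)$ has a larger capacity for all large $B$. Minimizing $\kappa$ under a memory budget is a convex problem.

\begin{cor}
In every network, $\kappa$ is a convex function of $\bfb$. If $\kappa>0$, then $1/\kappa$ is concave.
\end{cor}
\begin{IEEEproof}
The function $\Phi_T$ is a supremum of affine functions of $\bfb$, which gives convexity. By Lemma~\ref{lem-kappa}, $g=1/\kappa$ is homogeneous of degree one. Hence, $\kappa=1$ at $\bfb/g(\bfb)$ and at $\bfb'/g(\bfb')$. The point $(\bfb+\bfb')/(g(\bfb)+g(\bfb'))$ lies between these two, so $\kappa\leq1$ there. Thus, $g(\bfb+\bfb')\geq g(\bfb)+g(\bfb')$, and concavity follows from homogeneity.
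\end{IEEEproof}

Two further facts follow from (\ref{eq-Phi}). For a line of identical links, the channel enters $\kappa(\bfb)$ only through the factor $V$. The best proportions are therefore the same for all channels with $V>0$. For a line of unequal links, only the links of least capacity appear in $\mcl$. Hence, $\kappa$ depends on $\bfb$ only through the total memory between consecutive bottleneck links.

\section{Conclusions}\label{sec-conc}
This work determined the $1/B$ term in the capacity of a fixed network of DMCs with link feedback and finite buffers. The term is given by a Brownian moving cut, and for lines of identical links it agrees with the erasure queue after scaling by the dispersion. The result has three limitations. The remainder in (\ref{eq-main}) is not shown to be uniform in the size of the network. When $\kappa=0$, the theorem says only that the loss is $o(1/B)$. Finally, the code uses full output feedback, so only the upper bound is claimed for networks without feedback.

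\appendices

\section{Proof of Lemma~\ref{lem-kappa}}\label{app-kappa}
We use Gaussian concentration~\cite[Ch.~5]{BLM}: if $f$ is a $\sigma$-Lipschitz function of independent standard Gaussian variables, then $\E e^{\lambda(f-\E f)}\leq e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. If every $V_e$ is zero, then $\Phi_T=0$ and the lemma is trivial.

(a) Merge consecutive equal cuts. A strictly increasing chain of cuts has fewer than $|\mcv|$ members, so among any $|\mcv|$ consecutive changes at least one removes a relay. With $b_{\min}=\min_vb_v$, the charge in (\ref{eq-Phi}) is therefore at least $b_{\min}\lfloor(J-1)/|\mcv|\rfloor$. Approximate each path $\sqrt{V_e}Z_e$ on $[0,T]$, uniformly within $b_{\min}/(2|\mcv||\mce|)$, by a piecewise linear function. The first sum in (\ref{eq-Phi}) is at most the sum of the total variations of these functions plus $b_{\min}J/|\mcv|$. Hence, $\Phi_T<\infty$ almost surely.

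By continuity of the paths, $\Phi_{T,J}$ increases to $\Phi_T$ along powers of two. Each $\Phi_{T,J}$ is a Lipschitz function of standard Gaussian variables, with $\sigma^2=T\sum_eV_e$. Concentration and the finiteness of $\Phi_T$ force the means $\E\Phi_{T,J}$ to be bounded. The claims follow by monotone convergence.

(b) Let $\Phi'_{T'}$ be the functional (\ref{eq-Phi}) on $[T,T+T']$. Splitting and concatenating moving cuts gives
\[
\Phi_T+\Phi'_{T'}-b_\Sigma\leq\Phi_{T+T'}\leq\Phi_T+\Phi'_{T'}.
\]
Keeping the last cut in place adds a term of mean zero, so $\E\Phi_T$ is non-negative and non-decreasing. Now apply Fekete's lemma to $\E\Phi_T$ and to $\E\Phi_T-b_\Sigma$.

(c) This is Brownian scaling.

(d) Allow only the cuts $S$ and $S'$. Let $\phi(t)$ and $\phi'(t)$ be the best values on $[0,t]$ that end at $S$ and at $S'$, where a last switch at time $t$ is permitted. Then
\[
-b(S'\setminus S)\leq\phi(t)-\phi'(t)\leq b(S\setminus S').
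\]
The process $\phi(t)-\sum_{e\in\partial S}\sqrt{V_e}Z_e(t)$ is continuous and non-decreasing, and it grows only when the left inequality is tight. The same holds for $\phi'$, $S'$ and the right inequality. Thus, $\phi-\phi'$ is a driftless Brownian motion of variance $\sigma^2=\sum_{e\in\partial S\triangle\partial S'}V_e$, regulated at both ends of an interval of length $b(S\triangle S')$. The two non-decreasing processes are its regulators. Each has long-run mean rate $\sigma^2/(2b(S\triangle S'))$~\cite[Ch.~5]{Harrison}, which proves (\ref{eq-two}) and the case of equality.

If no pair makes (\ref{eq-two}) positive, the first sum in (\ref{eq-Phi}) is the same for all moving cuts. Then $\E\Phi_T=0$.

\section{Proof of Theorem~\ref{thm-cut}}\label{app-cut}
Let $\mathcal M$ be the message set, and put $f(w,\hat w)=|\mathcal M|\Pr[M=w\,|\,\hat M=\hat w]$. If $\hat w$ has probability zero, put $f(w,\hat w)=1$. Then $I(M;\hat M)=\E\log f(M,\hat M)$, and $\sum_wf(w,\hat w)=|\mathcal M|$ for every $\hat w$.

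Fix a test $\gamma$. Run the same code on a modified network in which, for each $t$ and $e\in\partial S_t$, the output $Y_{e,t}$ is drawn from $Q_{e,t}$ regardless of the input. Write $\E^\gamma$ for expectation in this network. Represent every link output as a function of the input and an independent noise variable, and let $R$ collect these variables. Let $\sigma$ list, for each $t<n$, the states at the end of epoch $t$ of the relays in $S_t\setminus S_{t+1}$. This list takes at most $2^{\beta}$ values, where $\beta=B\sum_tb(S_t\setminus S_{t+1})$.

We claim that the states of the nodes outside $S_t$, at the start and at the end of epoch $t$, are functions of $(\sigma,R)$. At the start of the first epoch, these states are fixed. In epoch $t$, a node outside $S_t$ observes two kinds of outputs. Those of links in $\partial S_t$ depend on $R$ alone. All others, including its feedback, belong to links whose senders are outside $S_t$. This carries the claim to the end of the epoch. The nodes that are outside $S_{t+1}$ but were inside $S_t$ have their states listed in $\sigma$, which completes the induction.

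Thus, $\hat M=\psi(\sigma,R)$ for some function $\psi$. Since $R$ is independent of $M$,
\[
\E^\gamma f(M,\hat M)\leq\frac1{|\mathcal M|}\sum_w\sum_{\sigma}\E f\big(w,\psi(\sigma,R)\big)\leq2^\beta.
\]
Consider an outcome of the message and all link outputs that has positive probability in the real network. The ratio of its modified probability to its real probability is $2^{\beta-A_\gamma}$. Hence, $\E[f(M,\hat M)2^{-A_\gamma}]\leq1$. Summing over $\Gamma$ gives
\[
\E\big[f(M,\hat M)\,2^{-\min_\gamma A_\gamma}\big]\leq|\Gamma|,
\]
and the theorem follows from Jensen's inequality.

\section{Proof of the Upper Bound in Theorem~\ref{thm-main}}\label{app-conv}
Fix $T>0$ and a power of two $J$. In this appendix, implied constants may also depend on $T$ and $J$. Divide time into \emph{segments} of $n_1=\lceil\sqrt B\rceil$ epochs. A \emph{block} consists of $\lfloor TB^2/(Jn_1)\rfloor$ segments, and a \emph{window} consists of $J$ blocks. A window thus has $n_0=(T+o(1))B^2$ epochs.

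We need only consider those $B$ for which $\mcc(B)\geq C-(\kappa+1)/B$. By Fano's inequality, for each such $B$ there is a code whose length $n$ is a multiple of $n_0$ and for which
\begin{equation}
I(M;\hat M)\geq n\big(\mcc(B)-B^{-2}\big)\geq n\big(C-o(1)\big).\label{eq-good}
\end{equation}

\emph{Step 1: The code cannot reduce the dispersion.} Fix $S\in\mcl$. Apply Theorem~\ref{thm-cut} to the tests in which $S_t=S$ for all $t$, and in which $Q_{e,t}$ is constant on each segment and is a type with denominator $n_1$. Here $\log|\Gamma|=O((n/n_1)\log n_1)=o(n)$.

Let $\hat P_{e,i}$ and $\hat Q_{e,i}$ be the empirical input and output distributions of link $e$ in segment $i$. Choose the test that uses the realized types $\hat Q_{e,i}$. The expected contribution of link $e$ and segment $i$ to its weight is
\[
n_1\,\E\Big[H(\hat Q_{e,i})-\sum_x\hat P_{e,i}(x)H\big(W_e(\cdot|x)\big)\Big].
\]
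The difference $\hat Q_{e,i}-\hat P_{e,i}W_e$ is an average of $n_1$ bounded martingale differences, so its expected norm is $O(n_1^{-1/2})$. By uniform continuity of entropy, the contribution is at most $n_1(\E I(\hat P_{e,i},W_e)+o(1))$, where $I(P,W)$ denotes the mutual information of $W$ under input $P$.

Now $I(\cdot,W_e)\leq C_e$ and $\sum_{e\in\partial S}C_e=C$. So (\ref{eq-good}) implies that, for each $e\in\partial S$, the average over $i$ of $\E[C_e-I(\hat P_{e,i},W_e)]$ tends to zero. By (\ref{eq-V}) and compactness, for each $\delta>0$ there is a constant $K_\delta$ such that, for all $P$,
\[
\Big(V_e-\sum_xP(x)V_e(x)\Big)^+\leq\delta+K_\delta\big(C_e-I(P,W_e)\big).
\]
Put $\mce_0=\bigcup_{S\in\mcl}\partial S$ and $d_{e,i}=\E\big(V_e-\sum_x\hat P_{e,i}(x)V_e(x)\big)^+$. We conclude that
\begin{equation}
\frac{n_1}{n}\sum_id_{e,i}\to0\qquad\text{for every }e\in\mce_0.\label{eq-deficit}
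\end{equation}

\emph{Step 2: Moving the cut.} Apply Theorem~\ref{thm-cut} again, now to the tests with $Q_{e,t}=Q_e^*$ whose cuts lie in $\mcl$ and are constant on blocks. Here $\log|\Gamma|=O(n/B^2)$. Let
\[
\mu_{e,t}=\E\big[\imath_e(X_{e,t},Y_{e,t})\,\big|\,X_{e,t}\big]-\imath_e(X_{e,t},Y_{e,t}),
\]
so that $\imath_e(X_{e,t},Y_{e,t})\leq C_e-\mu_{e,t}$. Given the message and all earlier outputs, the variables $\mu_{e,t}$ of epoch $t$ are independent and bounded, with mean zero and variance $V_e(X_{e,t})$. For $z\in\mathbb R^{\mce_0\times J}$, define
\[
\Psi(z)=\max_{S_1,\ldots,S_J\in\mcl}\bigg\{\sum_{j=1}^J\sum_{e\in\partial S_j}z_{e,j}-\sum_{j=1}^{J-1}b(S_j\setminus S_{j+1})\bigg\}.
\]
In a given window, let $z_{e,j}$ be $B^{-1}$ times the sum of $\mu_{e,t}$ over its $j$th block. Let $\overline\Psi$ be the average of $\E\Psi(z)$ over all windows. Choose the maximizing cuts in each window, and pay at most $Bb_\Sigma$ between windows. With (\ref{eq-good}), this gives
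\begin{equation}
\mcc(B)\leq C-\frac{B}{n_0}\big(\overline\Psi-b_\Sigma\big)+O(B^{-2}).\label{eq-step2}
\end{equation}

\emph{Step 3: Comparison with Gaussian variables.} The function $\Psi$ is convex and Lipschitz. Fix $\delta>0$. Convolution with a narrow Gaussian density yields a convex function $\tilde\Psi$ with $|\tilde\Psi-\Psi|\leq\delta$ and bounded derivatives of orders one to three. The constants below may depend on $\delta$.

In a given window, write $z=\sum_i\zeta_i$, where $\zeta_i$ is the contribution of segment $i$. Let $\zeta_i'$ be independent centered Gaussian vectors, independent of the network. Each $\zeta'_i$ occupies the same coordinates as $\zeta_i$ and has independent entries of variance $n_1V_e/B^2$. Put $z'=\sum_i\zeta_i'$ and $H_i=\sum_{i'<i}\zeta_{i'}+\sum_{i'>i}\zeta'_{i'}$. Then
\[
\tilde\Psi(z)-\tilde\Psi(z')=\sum_i\big[\tilde\Psi(H_i+\zeta_i)-\tilde\Psi(H_i+\zeta_i')\big].
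\]
Expand each term about $H_i$, conditioning on the past before segment $i$ and on the later Gaussian vectors. The linear terms and the mixed quadratic terms have mean zero. The conditional variance of the entry of $\zeta_i$ for link $e$ is $n_1/B^2$ times the conditional mean of $\sum_x\hat P_{e,i}(x)V_e(x)$. The pure second derivatives of $\tilde\Psi$ are bounded, and they are non-negative by convexity. So the expected quadratic terms are at least $-O(n_1/B^2)\sum_ed_{e,i}$. Since $\|\zeta_i\|=O(n_1/B)$ and $\E\|\zeta_i\|^2=O(n_1/B^2)$, its expected remainder is $O(n_1^2/B^3)$. The same bound holds for $\zeta_i'$.

A window has $O(B^2/n_1)$ segments, so its remainders total $O(n_1/B)=o(1)$. By (\ref{eq-deficit}), the quadratic terms averaged over the windows are at least $-o(1)$. The entries of $z'$ are independent with variances tending to $V_eT/J$, so $\E\Psi(z')\to\E\Phi_{T,J}$. Hence, $\liminf\overline\Psi\geq\E\Phi_{T,J}-2\delta$.

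Substitute this in (\ref{eq-step2}) and let $\delta\to0$. Along the values of $B$ under consideration,
\[
\liminf_{B\to\infty}B\big(C-\mcc(B)\big)\geq\frac{\E\Phi_{T,J}-b_\Sigma}{T}.
\]
By Lemma~\ref{lem-kappa}, the right-hand side tends to $\kappa$ when $J\to\infty$ and then $T\to\infty$.

\section{Proof of Theorem~\ref{thm-pipe}}\label{app-pipe}
Discard the inputs outside the support of $P$ and the outputs outside the support of $Q$. Let $\mathcal X$ be the remaining input alphabet. Identify $[0,1)$ with a circle and partition it into intervals of lengths $P(x)$. Let $x(u)$ be the letter whose interval contains $u$. Define
\[
F_y(u)=\int_0^u\frac{W(y|x(u'))}{Q(y)}\,du',\qquad0\leq u<1.
\]
Addition of points is modulo one. Let $\xi_1,\xi_2,\ldots$ be independent uniform rotations. In the \emph{ideal process}, a point $U_t$ produces the input $x(U_t+\xi_t)$ and the output $Y_t$, and then moves to $U_{t+1}=F_{Y_t}(U_t+\xi_t)$.

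We first need a contraction estimate for this process. It is in the spirit of~\cite{LEG}, and we include its proof.

\begin{lem}\label{lem-pm}
There is $\rho<1$ such that the following holds when $U_1$ is uniform on the circle. For an arc $D$, let $q_t(D)$ be the posterior probability of $\{U_1\in D\}$ given $\xi_1,Y_1,\ldots,\xi_t,Y_t$. Then
\[
\Pr\big[U_1\in D,\ q_t(D)\leq\tfrac12\big]\leq\rho^t.
\]
\end{lem}
\begin{IEEEproof}
Suppose that $U_t$ is uniform given the earlier observations. Given also $\xi_t$ and $Y_t=y$, the point $U_t+\xi_t$ has the continuous distribution function $F_y$, so $U_{t+1}$ is again uniform. By induction, $\{U_1\in D\}$ coincides almost surely with $\{U_{t+1}\in D_t\}$, where the arc $D_t$ is the image of $D$ under the first $t$ maps. Also, $q_t=q_t(D)$ is the length of $D_t$.

The values $0$ and $1$ are absorbing, so let $q_{t-1}=q\in(0,1)$. Let $W^1$ and $W^0$ be the averages of $W(\cdot|x(u))$ over $D_{t-1}+\xi_t$ and over its complement. Then $Y_t$ has conditional law $Q$, and
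\[
q_t=q\,\frac{W^1(Y_t)}{Q(Y_t)},\qquad1-q_t=(1-q)\frac{W^0(Y_t)}{Q(Y_t)}.
\]
The conditional mean of $\sqrt{q_t(1-q_t)}$ is therefore $\alpha(q)\sqrt{q(1-q)}$, where
\[
\alpha(q)=\E_{\xi_t}\sum_y\sqrt{W^1(y)W^0(y)}\leq1.
\]
The function $\alpha$ is continuous on $(0,1)$. At both ends it tends to $\sum_{x,y}P(x)\sqrt{W(y|x)Q(y)}<1$.

Suppose that $\alpha(q)=1$ for some $q\in(0,1)$. Then $W^1=W^0=Q$ for every rotation, so $\int_u^{u+q}W(\cdot|x(u'))\,du'$ is constant in $u$. Differentiating, and using that the rows are distinct, gives $x(u+q)=x(u)$ almost everywhere. This is impossible, since a proper arc is not invariant under a non-trivial rotation.

Hence, $\rho=\sup\alpha<1$. The probability in the lemma equals $\E[q_t1\{q_t\leq\frac12\}]\leq\E\sqrt{q_t(1-q_t)}\leq\rho^t$.
\end{IEEEproof}

\emph{The sender.} Let $\nu=\lceil\max_{x,y}\log(W(y|x)/Q(y))\rceil$. The table entry of epoch $t$ consists of $\xi_t$ and $\nu$ fair pad bits. The sender holds an arc $[a,a+\lambda)$, initially $[0,2^{-k})$. In epoch $t$, it performs the following steps.
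\begin{itemize}
\item[1.] While $\lambda>2^{-k}$, it reads a data bit, adds a fresh pad bit to it modulo two, and keeps the half of the arc named by the result.
\item[2.] It transmits $X_t=x(a+\xi_t)$ and observes $Y_t$.
\item[3.] It multiplies $\lambda$ by $W(Y_t|X_t)/Q(Y_t)$. It replaces $a$ by $F_{Y_t}(a+\xi_t)$, rounded down to a multiple of $2^{-4k}$.
\end{itemize}
Property a holds because $\xi_t$ is uniform. After Step 1, $\lambda=2^{-k+I(t-1)-N(t)}$. This gives property b, and shows that at most $\nu$ bits are read per epoch. Between epochs, the sender stores only $a$, $N(t)$ and the number of occurrences of each pair $(x,y)$. These determine $\lambda$ exactly.

\emph{The receiver.} Choose $L=O(k)$ such that $2^{\nu+2k+1}\rho^L\leq2^{-k}$. The receiver stores the last $L$ outputs and a delayed copy of the state of the sender. At the end of epoch $t+L-1$, its copy shows the arc held at the start of epoch $t$. The length of this arc determines how many bits were read. Their possible padded values divide the arc into at most $2^\nu$ equal parts.

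For each part $D$, the receiver evaluates $q_L(D)$ on the rotations and outputs of epochs $t,\ldots,t+L-1$. It selects the part with $q_L(D)>\frac12$, or an arbitrary part if there is none. It then removes the pad, outputs the bits and advances its copy by one epoch. Both ends use $O(k+\log n)$ bits.

\emph{Reliability.} Let $\mathcal D$ be the event that $I(t)<I(\tau)-k$ for some $0\leq\tau<t\leq n+L$. For each $\tau$, the process $2^{I(\tau)-I(t)}$, $t\geq\tau$, is a non-negative supermartingale. The maximal inequality gives $\Pr[\mathcal D]\leq(n+L)2^{-k}$. Outside $\mathcal D$, we have $|N(t)-I(t)|\leq k+\nu+1$, and every arc held by the sender has length at least $2^{-2k-1}$.

Up to its first error, the receiver has a correct copy. It therefore suffices to bound the probability that its rule fails when applied to the true arc of epoch $t$. Condition on the history before this epoch, and assume that the arc has length at least $2^{-2k-1}$. Whatever the data, the padded bits are independent and fair. We may generate them as follows.

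Let $U_t$ be uniform on the arc. In each epoch $\tau\geq t$, take the padded bits that select the part containing $U_\tau$. After Step 3, move the point to the same relative position in the new arc \emph{before} rounding. Rounding shifts this arc to the left by at most $2^{-4k}$. If the point falls outside the rounded arc, subtract the length of the arc from it. Call the result $U_{\tau+1}$. Stop the construction if the length drops below $2^{-2k-1}$, which implies $\mathcal D$. Given the padded bits, rotations and outputs so far, $U_{\tau+1}$ is uniform on the rounded arc. The generated bits therefore have the correct law.

Run the ideal process from the same point $U_t$, with the same rotations and channel noise. The two processes agree until one of two events occurs. The first is that the rotated arc in Step 2 contains an endpoint of the partition. This has probability at most $|\mathcal X|2^{-k}$ per epoch. If it does not occur, both processes send the same letter, and $F_{Y_\tau}$ is affine on the rotated arc. The second is that the point falls outside the rounded arc. This has probability at most $2^{-4k}/2^{-2k-1}$ per epoch.

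The ideal process starts uniformly on an arc of length at least $2^{-2k-1}$. Applying Lemma~\ref{lem-pm} to each part shows that the rule fails for this process with probability at most $2^{\nu+2k+1}\rho^L\leq2^{-k}$. So the probability that the real rule fails for epoch $t$ while $\mathcal D$ does not occur is $O(k2^{-k})$. Summing over $t\leq n$ proves property c.

\section{Proof of the Lower Bound in Theorem~\ref{thm-main}}\label{app-ach}
We use the strong approximation theorem of Koml\'os, Major and Tusn\'ady~\cite{KMT} in the following form. Let $\Sigma(t)$ be the sum of the first $\lfloor t\rfloor$ terms of a bounded i.i.d.\ sequence with mean $c$ and variance $V$. It can be coupled with a standard Brownian motion $Z$ so that, for a constant $K$ and all $n\geq2$ and $x>0$,
\begin{equation}
\Pr\Big[\sup_{t\leq n}\big|\Sigma(t)-ct+\sqrt V Z(t)\big|>K(\log n+x)\Big]\leq Ke^{-x}.\label{eq-KMT}
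\end{equation}

\emph{Step 1: The pipes.} Fix $\delta>0$, let $B$ be large, and set
\[
k=\lceil\log^2B\rceil,\qquad J=\ell=\lceil B^{3/2}\rceil,\qquad\Delta=B^{4/5},\qquad\eta=\Delta/\ell.
\]
A \emph{round} consists of $J+2$ \emph{frames} of $\ell$ epochs each. We call a probability \emph{negligible} if it is $O(B^{-2})$.

For each link, choose an input distribution that attains (\ref{eq-V}). Merging letters with identical rows changes neither the output distribution nor the variance, and at least two letters remain since $C_e>0$. Run the pipe of Theorem~\ref{thm-pipe} on each link, with $n=(J+1)\ell$ and independent tables. The last frame serves only to let the receivers finish.

By property a, the sequences $(X_{e,t},Y_{e,t})_t$ are i.i.d., mutually independent, and independent of the message and of the random functions introduced below. The increments of $I_e$ have mean $C_e$ and variance $V_e$. Let $\mcg$ be the event that the conclusion of property c holds on every link, and that
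\begin{equation}
|N_e(t')-N_e(t)-C_e(t'-t)|\leq B^{0.77}\label{eq-regular}
\end{equation}
for all $e$ and all $0\leq t\leq t'\leq n$ with $t'-t\leq\ell$. By Theorem~\ref{thm-pipe} and Hoeffding's inequality, $\mcg$ fails with negligible probability. The registers described below are sized for $\mcg$. If one overflows or runs empty outside $\mcg$, the node acts arbitrarily.

\emph{Step 2: The scheduled layer.} Decompose a maximum flow for the capacities $C_e$ into simple paths $\pi$ with rates $f_\pi>0$, so that $\sum_\pi f_\pi=C$. Regard each path as a stream of bits. On each unsaturated link, add a one-link stream of zeros, so that the rates of the streams on link $e$ total $C_e$. For every integer $i$, bit $i$ of stream $\pi$ is \emph{due} on the $a$th link of $\pi$ at time
\[
\frac{i}{(1-\eta)f_\pi}+5a\Delta.
\]
On a path, the bits with $1\leq i\leq(1-\eta)f_\pi J\ell$ are message bits. All other bits are zeros, which are generated locally and discarded on receipt. In each frame, a pipe first reads the bits that are due during the frame, in the order of their due times and with a fixed rule for ties. It then reads \emph{coded bits} until the frame ends. The receiver knows the epoch in which each bit was read, so it can separate the streams and the coded bits.

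In a time interval of length $x$, the number of bits due on link $e$ is $(1-\eta)C_ex+O(1)$. On $\mcg$, all due bits are read in their own frame, because $B^{0.77}=o(\eta\ell)$. A bit that is due at offset $x$ in its frame is read at offset $(1-\eta)x+O(B^{0.77})$, which is within $2\Delta$ of $x$. The delay of a pipe is $O(k)=o(\Delta)$. Hence, each message bit reaches a relay before the next pipe needs it, and waits there for $O(\Delta)$ epochs. This layer delivers $(1-\eta)CJ\ell-O(1)$ bits per round and uses $O(\Delta)$ bits of memory per relay.

Let $r_e(j)$ be the number of coded bits read on link $e$ in frame $j\leq J$. On $\mcg$,
\begin{equation}
r_e(j)=C_e\Delta+\big[I_e(j\ell)-I_e((j-1)\ell)-C_e\ell\big]+O(k)=C_e\Delta+O(B^{0.77}).\label{eq-r}
\end{equation}

\emph{Step 3: The coded layer.} This layer carries a second part $w$ of the message. Relay $v$ keeps a \emph{store} of $B_v=\lfloor b_vB-B^{0.9}\rfloor$ bits, initially zero. At the start of frame $j\leq J$, it applies a function $g_{v,j}$ to its store and to the coded strings sent to it in frame $j-2$. These strings have been delivered by then, and are taken to be empty for $j\leq2$. The value of the function is a new store, together with a string of $\lceil2C_e\Delta\rceil$ bits for each outgoing link $e$. The pipe reads the first $r_e(j)$ bits of that string.

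The source obtains its strings by applying $g_{\src,j}$ to $w$. Coded bits sent by the destination, and coded bits sent after frame $J$, are zeros. All values of all the functions are chosen independently and uniformly. Apart from its store, a relay needs $O(\Delta)$ bits for both layers, its pipes and a clock that counts through one round. The memory constraint therefore holds for large $B$.

The functions, the value $w$ and a length pattern $\mathbf r=(r_e(j))$ determine the \emph{record} of coded strings that the destination receives in frames $1,\ldots,J$. The destination does not know $\mathbf r$. It looks for a value $w'$ that produces the observed record under some pattern $\mathbf r'$ with $0\leq r'_e(j)\leq2C_e\Delta$.

\emph{Step 4: Confusion implies a cut.} The true pattern is independent of the functions. Fix $(w,\mathbf r)$, where $r_e(j)=C_e\Delta+O(B^{0.77})$ as in (\ref{eq-r}), and fix $(w',\mathbf r')$ with $w'\neq w$. For $j\leq J$, let $S_j$ consist of the source and the relays $v$ for which the arguments of $g_{v,j}$ differ in the two runs. Put $S_{J+1}=S_{J+2}=\mcv\setminus\{\dst\}$.

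Suppose that the two records agree. If $e=(v,v')$ with $v\in S_j$ and $v'\notin S_{j+2}$, then the two strings produced for $e$ in frame $j$ agree in their first $r_e(j)$ bits. If $v\in S_j\setminus S_{j+1}$, then its two new stores agree. Reveal the functions in the order of $j$. The set $S_j$ is determined by the earlier functions, and for $v\in S_j$ the two values of $g_{v,j}$ are independent and uniform. So the probability that the records agree and that a given sequence $(S_j)$ occurs is at most $2^{-\omega}$, where
\[
\omega=\sum_{j=1}^J\ \sum_{e=(v,v')}r_e(j)\,1\{v\in S_j,\ v'\notin S_{j+2}\}+\sum_{j=1}^{J-1}\ \sum_{v\in S_j\setminus S_{j+1}}B_v.
\]

\emph{Step 5: Every cut is large.} Suppose that relay $v'$ leaves the sets $S_j$ a total of $x$ times. It then enters them at most $x+1$ times. So there are at most $2(x+1)$ indices $j$ with $v'\notin S_j$ and $v'\in S_{j+2}$. Replacing $S_{j+2}$ by $S_j$ in $\omega$ therefore adds at most $O(\Delta)$ for each departure of a relay, plus $O(\Delta)$. Put $B'=B-B^{0.95}$, so that $B_v-O(\Delta)\geq b_vB'$ for large $B$. Then
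\begin{equation}
\omega\geq\sum_{j=1}^J\sum_{e\in\partial S_j}r_e(j)+B'\sum_{j=1}^{J-1}b(S_j\setminus S_{j+1})-O(\Delta).\label{eq-omega}
\end{equation}

We may assume that all the cuts on the right-hand side lie in $\mcl$. Indeed, by (\ref{eq-r}), in each frame every cut outside $\mcl$ has a larger sum of $r_e(j)$ than every cut in $\mcl$. Replace each cut outside $\mcl$ by the latest preceding member of $\mcl$ in the sequence, or by the first member if none precedes it. If the sequence has no member of $\mcl$, use a fixed one throughout. The first sum in (\ref{eq-omega}) does not increase. Neither does the second, since $b(S\setminus S'')\leq b(S\setminus S')+b(S'\setminus S'')$.

Now apply (\ref{eq-KMT}) with $x=k$ to each $I_e$, using independent Brownian motions. By (\ref{eq-r}) and (\ref{eq-omega}), except with negligible probability, every sequence $(S_j)$ satisfies
\[
\omega\geq JC\Delta-\Phi_{J\ell}(B'\bfb)-O(Jk).
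\]
By Lemma~\ref{lem-kappa}, $\Phi_{J\ell}(B'\bfb)$ has the law of $B'\Phi_T(\bfb)$ with $T=J\ell/B'^2\sim B$. It exceeds $(\kappa+\delta)J\ell/B'$ with probability $e^{-\Omega(B)}$. Also, $Jk=o(J\ell/B)$. Thus, except with negligible probability, the true pattern satisfies
\begin{equation}
\min_{(S_j)}\omega\geq JC\Delta-(\kappa+2\delta)J\ell/B.\label{eq-mincut}
\end{equation}

\emph{Step 6: The rate.} Let $w$ have $\lfloor JC\Delta-(\kappa+3\delta)J\ell/B\rfloor$ bits. There are $2^{O(J\log B)}=2^{o(J\ell/B)}$ choices of $\mathbf r'$ and $(S_j)$. By Step 4, (\ref{eq-mincut}) and the union bound, the destination recovers $w$ except with negligible probability. Since $\eta\ell=\Delta$, the two layers together carry
\[
J\ell\Big(C-\frac{\kappa+3\delta}{B}\Big)-O(1)
\]
bits in $(J+2)\ell$ epochs.

Fix tables and functions for which the average error probability is $O(B^{-2})$. Each relay, with its clock, is now a deterministic time-invariant machine. Reset all relays after each round. The rounds then form a memoryless channel from the source to the destination. Fano's inequality bounds its mutual information from below, and the channel coding theorem gives
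\[
\mcc(B)\geq C-\frac{\kappa+3\delta}{B}-O(B^{-3/2}).
\]
Since $\delta$ is arbitrary, the proof is complete.

\section{Proof of Theorem~\ref{thm-line}}\label{app-line}
(a) A cut of the form $\{v_0,\ldots,v_{i-1}\}$ has only link $i$ in its boundary, even when upstream links are present. Every other cut has at least two forward links in its boundary. So upstream links change neither $\mcl$ nor (\ref{eq-Phi}). Lemma~\ref{lem-kappa}c gives $\kappa=\kappa_hV$, and Theorem~\ref{thm-main} applies.

(b) Let $\chi_i(t)=1$ if link $i$ does not erase in epoch $t$, and let $\chi_i(t)=0$ otherwise. Let $D_i(t)$ count the packets accepted over link $i$ in the first $t$ epochs. The update rule of~\cite{VTF} is equivalent to $D_i(0)=0$ and
\begin{equation}
D_i(t)=\min\big\{D_i(t-1)+\chi_i(t),\ D_{i-1}(t-1),\ D_{i+1}(t)+m\big\},\label{eq-rec}
\end{equation}
where the second term is absent for $i=1$ and the third is absent for $i=h$. Define
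\[
R_n(m)=\min_{i_1,\ldots,i_n\in\{1,\ldots,h\}}\bigg\{\sum_{t=1}^n\chi_{i_t}(t)+m\sum_{t=1}^{n-1}(i_t-i_{t+1})^+\bigg\}.
\]
We claim that
\begin{equation}
R_n(m-1)-h\leq D_h(n)\leq R_n(m).\label{eq-sandwich}
\end{equation}
The right inequality follows by chaining $D_i(t)\leq D_i(t-1)+\chi_i(t)$ and $D_{i+1}(t)\leq D_i(t)\leq D_{i+1}(t)+m$ along any sequence.

For the left inequality, trace (\ref{eq-rec}) backward from $D_h(n)$ along minimizing terms. If the third term is used $x$ times, the second is used at most $x+h$ times. Let $i_t$ be the link at which the trace leaves time $t$. Then $\sum_t(i_t-i_{t+1})^+\leq x$ and $\sum_t\chi_{i_t}(t)\leq D_h(n)-mx+x+h$. This proves (\ref{eq-sandwich}).

Put $n_0=m^3$. Splitting and concatenating sequences shows that $\lim_n\E R_n(m)/n$ exists and lies within $hm/n_0$ of $\E R_{n_0}(m)/n_0$. By (\ref{eq-KMT}), the partial sums of the $\chi_i$ can be approximated on $[0,n_0]$ with error at most $a=O(\log^2m)$, except with probability $O(m^{-10})$. A moving cut with $x$ upstream steps has at most $2x+h$ intervals of constancy, so the approximation changes its value by at most $4ax+2ah$. Rounding its switching times down to integers does not increase $x$. Hence, outside the exceptional event,
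\[
\Phi_{n_0}\big((m+4a)\mathbf 1\big)-2ah\leq n_0(1-\ve)-R_{n_0}(m)\leq\Phi_{n_0}\big((m-4a)\mathbf 1\big)+2ah,
\]
where $\Phi$ is formed with $V_e=\ve(1-\ve)$. By Lemma~\ref{lem-kappa}, both outer terms have mean $(\kappa_h\ve(1-\ve)+o(1))n_0/m$. All three terms have second moments $O(n_0^2)$, so the exceptional event contributes $o(1)$ to their means. Since $\mcc_h^{PF}(\ve,m)=\lim_n\E D_h(n)/n$, the claim follows from (\ref{eq-sandwich}).

(c) Lemma~\ref{lem-kappa}d gives $\kappa_2=1$. Adding a link enlarges the family of moving cuts, so $\kappa_h$ is non-decreasing. For independent standard Brownian motions $Z_1,\ldots,Z_N$, let
\[
G(N,T)=\sup_{0=t_0\leq\cdots\leq t_N=T}\ \sum_{j=1}^N\big(Z_j(t_j)-Z_j(t_{j-1})\big).
\]
This variable has the law of $\sqrt T$ times the largest eigenvalue of an $N\times N$ GUE matrix with entries of unit variance~\cite{Bary}. Consequently, $\E G(N,T)\leq2\sqrt{NT}$, and the ratio of the two sides tends to one as $N\to\infty$.

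For the lower bound, sweep from link $1$ to link $h$ in time $h/4$, and back in the next $h/4$ time units, with the best switching times. The mean gain is $2\E G(h,h/4)-(h-1)=(1-o(1))h$ in time $h/2$. Repeating the sweeps gives $\lim_h\kappa_h\geq2$.

For the upper bound, split each move into unit steps. A moving cut with $N$ unit steps has at least $(N-h)/2$ upstream steps, and it follows one of at most $h2^N$ walks. Fix the walk, and maximize its Brownian gain over the switching times. Replacing the $N+1$ visited motions by independent ones can only increase the variance of the difference between the gains of two choices of times. By the Sudakov--Fernique inequality~\cite[Ch.~2]{AT}, the mean of the maximum is at most $\E G(N+1,T)\leq2\sqrt{(N+1)T}$. Jensen's inequality and Gaussian concentration now give, for $\lambda>0$,
\[
e^{\lambda\E\Phi_T}\leq\sum_{N\geq0}h2^N\exp\Big(2\lambda\sqrt{(N+1)T}-\frac{\lambda(N-h)}2+\frac{\lambda^2T}2\Big).
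\]
Use $2\sqrt{(N+1)T}\leq0.3(N+1)+10T/3$ and take $\lambda=3.5$. The series converges because $2e^{-0.7}<1$. Letting $T\to\infty$ yields $\kappa_h\leq10/3+7/4<5.1$.

\end{document}
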